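# The Generalized Lattice Point Problem with Random and with Perturbed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized lattice point problem minimizes a linear function over the extreme points of a polyhedron, or over its faces of a given dimension, subject to linear side constraints. We show that extreme point ranking solves a random problem of this kind in polynomial time with probability tending to one. Here the $m\ge n+(\ln n)^5$ inequalities in $n$ variables are independent and spherically symmetric, the number of side constraints is fixed, and we condition on the linear relaxation having an optimum. The method examines $n^{\Theta(h)}$ extreme points, where $h$ is the number of binding constraints of the polyhedron that the relaxed optimum lacks. We also show that small perturbations do not have this effect. If the side constraints outnumber the dimension of the faces, the problem remains NP-hard after every coefficient receives Gaussian noise of a suitable inverse polynomial size.

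## 1. Introduction

Charnes' generalized lattice point (GLP) problem asks for the best extreme point of one polyhedron that lies in another. It contains 0-1 programming as the case in which the first polyhedron is a cube. Kirby, Love and Swarup [12] proposed procedures based on ranking extreme points. Glover and Klingman [9] extended the problem from extreme points to faces, developed convexity cuts for it, and observed that perturbation does not help those cuts. Both approaches work directly with the linear programming tableau. Since even one side constraint makes the problem NP-hard (see [1] for related results), the natural question is whether a method of this kind can be efficient on typical data.

Answers are known in two special cases. Without side constraints we have linear programming. There the simplex method is efficient on average (Borgwardt [4], Smale [17]) and after small random perturbations (Spielman and Teng [18], most recently sharpened in [2]). When the polyhedron is a cube, random problems with a fixed number of side constraints are solved in polynomial time with high probability. This line runs from Goldberg and Marchetti-Spaccamela [10] and Dyer and Frieze [7] to Dey, Dubey and Molinaro [6] and Borst, Dadush, Huiberts and Tiwari [5]. We know of no such result for the GLP problem on a random polyhedron.

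We borrow the plan of [7, 10]: bound the gap between the problem and its relaxation, and then count the solutions inside the gap. The obstacle is that both steps, as carried out for the cube, rely on the fact that variables can be changed independently. In a general polyhedron each pivot alters all the others. We therefore use Gaussian comparison to find good solutions and intrinsic volumes to count them.

We obtain two results. First, for spherically symmetric random inequalities with a fixed number of side constraints, $m\ge n+(\ln n)^5$, and a relaxation that has an optimum, extreme point ranking is polynomial with probability tending to one. Its exponent is determined up to an absolute constant factor (Theorem 1). Second, the theorem of Spielman and Teng does not extend to the GLP problem unless NP = RP, except where the relaxation already solves it because there are too few side constraints (Theorem 2). Beier and Vöcking [3] give hardness results of this type for a fixed set of binary solutions. In ours the polytope itself is perturbed.

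## 2. Problem Statement

Let
$$P=\{x\in R^n: Ax\le b\},\qquad Q=\{x\in R^n: Dx\le d\},$$
with $m$ inequalities in all. The $k$ inequalities of $P$ are the *side constraints*. For $0\le q\le n$, let $Q^*$ consist of the points of $Q$ at which at least $q$ linearly independent rows of $D$ are binding, and put $r=n-q$. The GLP problem is
$$\underset{x\in P\cap Q^*}{\text{Minimize}}\ cx ,$$
and the *relaxed problem* has $Q$ in place of $Q^*$.

Suppose the relaxed problem has an optimal extreme point. *Extreme point ranking* lists the extreme points of $P\cap Q$ in order of increasing $cx$ and stops at the first one in $Q^*$. That point is optimal, because $P\cap Q^*$ is a union of faces of $P\cap Q$. Each point of the list after the first is adjacent to an earlier one (Murty [15]). Without degeneracy, each therefore costs a number of arithmetic operations polynomial in $m$ and $n$.

In the *random model*, $c$ is any nonzero vector. The $m$ vectors $(b_i,A^i)$ and $(d_i,D^i)$ are independent, nonzero and spherically symmetric in $R^{n+1}$.¹ We condition on the relaxed problem having an optimal solution. Almost surely there is no degeneracy and there is a unique optimal basis $B$, by which we mean a set of $n$ binding inequalities. The *deficiency* is
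$$h=\max\{0,\ q-\text{(number of rows of }D\text{ in }B)\}.$$
Thus $h\le k$, and the relaxed optimum is feasible for the GLP problem exactly when $h=0$.

Throughout, $k$ is fixed, $n\to\infty$, and $M=m-n$. "With high probability" means with probability tending to one. A vector or matrix is *Gaussian* if its entries are independent standard normal variables. The Euclidean norm is $|\cdot|$, and $C$ denotes absolute constants that may change from line to line.

## 3. Tableau Representation of the Random GLP Problem

We first put the data in a symmetric form. Scaling the rows makes them Gaussian. A random rotation and scaling makes $c$ Gaussian, and we add a normal constant to the objective. Now homogenize, multiply the homogenizing coordinate by an independent $\chi_{n+1}$ variable, and rotate $R^{n+1}$ at random. None of this changes the binding sets or the ranking. The relaxed problem becomes
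$$\text{Minimize } g_*X\quad\text{subject to}\quad g_0X=1,\qquad g_jX\ge0\quad(j=1,\dots,m),$$
with independent Gaussian vectors $g_*,g_0,\dots,g_m$.

Fix a set $B$ of $n$ rows. Let $e$ be the unit vector orthogonal to these rows with $g_0e>0$, and choose a random orthonormal basis of $e^\perp$. In this basis the rows of $B$ form an $n\times n$ matrix $G$. Write each other vector as $g_j=(\gamma_j,a_j)$, where $\gamma_j=g_je$. The $M$ inequalities outside $B$ give a vector $\gamma$ and a matrix $H$ with rows $a_j$.

Introduce coordinates $y\in e^\perp$ by
$$X=\frac{e+y}{\gamma_0+a_0y}. \tag{1}$$
Where the denominator is positive, the constraints say that $y$ belongs to
$$\Pi=\{y:\ t=Gy\ge0,\quad \gamma+Hy\ge0\}.$$
The components of $t$ play the part of the nonbasic variables. The *support* of a point is $\{i:t_i>0\}$.

Put $z_0=\gamma_*/\gamma_0$ and $\kappa=(1+z_0^2)^{1/2}$. The vectors
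$$f=(a_*-z_0a_0)/\kappa,\qquad f'=(z_0a_*+a_0)/\kappa$$
are Gaussian, and independent of each other and of $(G,\gamma,H,\gamma_0,\gamma_*)$. Define the reduced costs $\mu$ by $f=G^T\mu$. Then
$$g_*X-z_0=\frac{\kappa\,\mu t}{\gamma_0+a_0y},\qquad |a_0y|\le|fy|+|f'y|. \tag{2}$$
Up to a null event, $B$ is optimal exactly when $\gamma>0$ and $\mu>0$. Through Section 5 we condition on this event.

Let $\Gamma_p$ denote a random $p\times p$ matrix whose density relative to the Gaussian law is proportional to its squared determinant. For $I\subset B$, let $E_I=\{y:t_i=0 \text{ for } i\notin I\}$. Let $G_I$ be the matrix of $y\mapsto t_I$ in a random orthonormal basis of $E_I$.

**Lemma 1.** *(a) The objects $\gamma$, $H$ and $(G,\mu)$ are independent. The matrix $H$ is Gaussian, and $\gamma$ has independent half-normal components.*

*(b) The vector $\mu$ is distributed as a vector of independent half-normal variables divided by an independent $\chi_2$ variable.*

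*(c) Put $\Sigma=\mathrm{Id}+\mu\mu^T$. Given $\mu$, the matrix $G$ is distributed as $\Sigma^{-1/2}\Gamma_n$, and $G_I$ as $\Sigma_{II}^{-1/2}\Gamma_{|I|}$.*

**Proof.** Part (a) is immediate. Before conditioning, $GG^T$ is Wishart with $n+1$ degrees of freedom, and the law of $G$ is invariant under rotations on the right. So $G$ has density proportional to $|\det G|\exp(-\frac12\operatorname{tr}G^TG)$. Substituting $f=G^T\mu$, the joint density of $(G,\mu)$ is proportional to
$$(\det G)^2\exp(-\tfrac12\operatorname{tr}G^T\Sigma G).$$
This gives the law of $G$ given $\mu$. Integrating out $G$ leaves $(1+|\mu|^2)^{-(n+2)/2}$, which gives (b).

Given $\mu$, the matrix $GG^T$ is Wishart with scale $\Sigma^{-1}$ and $n+2$ degrees of freedom. Its Schur complement $G_IG_I^T$ is therefore Wishart with scale $(\Sigma_{II})^{-1}$ and $|I|+2$ degrees of freedom [14, Theorem 3.2.10]. Together with invariance on the right, this proves (c). ∎

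## 4. Gaussian Estimates: Preliminaries

We use the following facts about the intrinsic volumes $V_j$ of compact convex sets [16].

- $V_j$ is monotone, homogeneous of degree $j$, and equal to volume on $j$-dimensional sets.
- $V_j$ is proportional to the mean volume of the $j$-dimensional projections (Kubota's formula).
- For a polytope, $V_j$ is at most the total volume of the $j$-faces.
- $V_j(K\times L)=\sum_iV_i(K)V_{j-i}(L)$.
- $V_1(K)=\sqrt{2\pi}\,\mathbb E\max_{t\in K}gt$ for Gaussian $g$.
- $V_j(K)\le V_1(K)^j/j!$ (see [13]).

We also use Gaussian concentration: a 1-Lipschitz function of a Gaussian vector falls below its mean by $x$, or exceeds it by $x$, with probability at most $e^{-x^2/2}$ in each case.

**Lemma 2.** *Condition on $\mu$. Let $K$ be a compact convex set in the space of $t$, and put $\hat K=\{(t,\mu t):t\in K\}$. The expected number of sets of $j$ inequalities outside $B$ that are simultaneously binding at some point of $K$ is at most $V_j(M\hat K)/j!$.*

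**Proof.** Fix a set $J$ of $j$ such inequalities. The density of $\gamma_J$ is at most one, so $J$ qualifies with probability at most
$$\mathbb E\operatorname{vol}_j\big(H_J\Gamma_n^{-1}\Sigma^{1/2}K\big).$$
The law of $H_J\Gamma_n^{-1}$ is invariant under rotations on the right. By Kubota's formula the expectation equals $c_jV_j(\Sigma^{1/2}K)$, where $c_j$ does not depend on the set.

To evaluate $c_j$, use a coordinate unit $j$-cube and the Schur complement statement of Lemma 1 with identity scale. For a Gaussian $j\times j$ matrix $Z$ this gives
$$c_j=\mathbb E|\det Z|\cdot\mathbb E|\det\Gamma_j|^{-1}=\frac{(\mathbb E|\det Z|)^2}{\mathbb E(\det Z)^2}\le1 .$$
Finally, $\Sigma^{1/2}K$ is congruent to $\hat K$, and there are at most $M^j/j!$ sets $J$. ∎

The next lemma is a standard use of Gordon's comparison theorem [11]. In the form we need, that theorem says that for independent Gaussian $Z,g,\xi$, a compact set $\mathcal U$ of unit vectors, and a continuous function $\psi$,
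$$\mathbb E\min_{v\in \mathcal U}\big(|Z^Tv|+\psi(v)\big)\ \ge\ \mathbb E|g|+\mathbb E\min_{v\in \mathcal U}\big(\xi v+\psi(v)\big).$$
Here $g$ has as many components as $Z$ has columns. Put $\phi(x)=\mathbb E(\xi_1-x)_+^2$.

**Lemma 3.** *Let $Z$ be Gaussian with $p$ columns, and let $\beta$ satisfy*
$$\Delta=\sqrt{p-1}-\Big(\sum_j\phi(\beta_j)\Big)^{1/2}>0 .$$
*Then the system $Zy+\beta\ge0$, $|y|\le1$ is solvable with probability at least $1-e^{-\Delta^2/2}$.*

**Proof.** By separation, the system is solvable if
$$F(Z)=\min\{|Z^Tv|+\beta v:\ v\ge0,\ |v|=1\}\ge0 .$$
We have $\mathbb E|g|\ge\sqrt{p-1}$ and $(\xi+\beta)v\ge-|(-\xi-\beta)_+|$. Gordon's theorem and Jensen's inequality give $\mathbb EF\ge\Delta$. The function $F$ is 1-Lipschitz, so concentration completes the proof. ∎

The last preliminary says that a random projection of a well spread set of directions meets even a very small target.

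**Lemma 4.** *Fix $h\ge1$ and $0<\alpha<1$. Let $\nu$ be a finitely supported probability measure on unit vectors such that*
$$\nu\{\theta:\operatorname{dist}(\theta,E)<\alpha\}\le\eta$$
*for every subspace $E$ of dimension at most $u+1$. Let $Y$ be a measurable subset of the unit ball of $R^h$, and let $W$ be Gaussian with $h$ rows. As $u\to\infty$ and $\eta/\operatorname{vol}Y\to0$, the probability that $W\theta\in Y$ for some $\theta$ in the support of $\nu$ tends to one, uniformly in $\nu$ and $Y$.*

**Proof.** Let $E$ be spanned by the leading $u$ eigenvectors of $\int\theta\theta^Td\nu$, and write $\theta=\theta_E+\theta_\perp$. The eigenvalues sum to one, so
$$\iint(\theta_\perp\cdot\theta'_\perp)^2\,d\nu\,d\nu\le1/u. \tag{3}$$

Fix $\Lambda>0$. Call $\theta$ *good* if $|\theta_\perp|\ge\alpha$ and $|W\theta_E|\le\Lambda$. By Markov's inequality, the good vectors have measure at least $3/4-\eta\ge1/2$, except with probability at most $4h/\Lambda^2$. Condition on a restriction of $W$ to $E$ for which this holds.

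For good $\theta$, the event $W\theta\in Y$ asks the Gaussian vector $W\theta_\perp/|\theta_\perp|$ to lie in a certain set. This set has volume at least $\operatorname{vol}Y$ and lies in the ball of radius $(\Lambda+1)/\alpha$. So the event has probability $p_\theta\ge c'\operatorname{vol}Y$. Here and below, $c'$ and $C'$ are positive and depend only on $h,\alpha,\Lambda$. The variable
$$\Xi=\int_{\text{good}}\frac{\mathbf 1[W\theta\in Y]}{p_\theta}\,d\nu$$
has mean at least $1/2$.

For a good pair $\theta,\theta'$, let $\varrho$ be the cosine of the angle between $\theta_\perp$ and $\theta'_\perp$. Apply the hypothesis to the span of $E$ and $\theta$. It shows that $1-\varrho^2\ge\alpha^2$ outside a set of pairs of measure at most $\eta$. The exceptional pairs contribute at most $\eta/(c'\operatorname{vol}Y)$ to the variance of $\Xi$.

For the other pairs, consider the ratio of the joint density of the two Gaussian vectors to the product of their densities. It is smooth and equals one at $\varrho=0$. On the two balls it is therefore at most $1+C'|\varrho|$. By (3),
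$$\operatorname{Var}\Xi\le\frac{C'}{\alpha^2\sqrt u}+\frac{\eta}{c'\operatorname{vol}Y}\to0 .$$
Chebyshev's inequality gives $\Xi>0$ with conditional probability tending to one. Now let $\Lambda\to\infty$. ∎

## 5. Determining the Length of the Ranking

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $k$, and let $n\to\infty$ with $m\ge n+(\ln n)^5$ and any $q\le n$. In the random model, conditioned on the relaxed problem having an optimum, with high probability:*

*(a) the GLP problem is feasible, and extreme point ranking solves it after listing at most $n^{Ch}$ extreme points;*

*(b) if $h\ge1$, the ranking lists at least $n^h/(\ln n)^{h+1}$ extreme points.*²

It suffices to prove this given the optimal basis $B$. The conditional law depends, up to relabeling, only on the number of side constraints in $B$. The case $h=0$ is trivial, so we assume $h\ge1$. Put
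$$s=\lceil C_0h\ln n\rceil,\qquad \lambda=\frac{|\mu|}{\sqrt n},\qquad \tau=\frac{20000\,\lambda s^3}{nM}.$$
The absolute constant $C_0\ge1$ will be fixed in Lemma 5.

Number the nonbasic variables so that $\mu_1\le\dots\le\mu_n$. With high probability,
$$\frac1{\ln\ln n}\le\lambda\le\ln\ln n,\qquad \mu_1\ge\frac{\lambda}{ns},\qquad \mu_i\ge\frac{\lambda i}{n}\ \ (i\ge\sqrt s),\qquad \mu_{2s}\le\frac{3\lambda s}{n}. \tag{4}$$
Indeed, by Lemma 1(b), $\mu/\lambda$ is an ordered half-normal sample up to a factor tending to one. The half-normal distribution function is at most $0.8x$ and is asymptotic to $\sqrt{2/\pi}\,x$ at zero. The $i$th of $n$ ordered uniform variables is $(1+o(1))i/n$ in probability, uniformly for $i\ge\sqrt s$. In the next two proofs we condition on a $\mu$ satisfying (4).

The first key observation is that the deficiency can be removed at very small cost.

**Lemma 5.** *With high probability $\Pi$ has an extreme point with $\mu t\le\tau$ at which $q$ rows of $D$ are binding.*

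**Proof.** The basis contains $r+h$ side constraints. Let $K$ be $h$ of them. Let $S$ consist of the $s$ indices outside $K$ with the smallest reduced costs, and put $I=S\cup K$ and $p=s+h$. We work in $E_I$, identified with $R^p$. The restriction of $H$ to $E_I$, still written $H$, is Gaussian and independent of $G_I$.

*Reduction to independent rows.* Let $\Sigma^\circ$ be block diagonal, with the identity on $S$ and $\Sigma_{KK}$ on $K$. In Frobenius norm,
$$\|\Sigma_{II}-\Sigma^\circ\|\le3|\mu_S||\mu|=O(\lambda^2s^{3/2}/\sqrt n).$$
Both matrices dominate the identity. The normal laws with these inverse covariances have relative entropy at most a constant times the square of this norm. By Pinsker's inequality, samples of size $p+2$ from them are at total variation distance $o(1)$, and so are the corresponding Wishart matrices. We may therefore suppose that
$$t_S=Zy,\qquad t_K=\Sigma_{KK}^{-1/2}Wy,\qquad \binom ZW=\Gamma_p .$$

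The squared determinant of $\Gamma_p$ is $\det(ZZ^T)$ times the squared determinant of $W$ on $\ker Z$. Under the Gaussian law each factor is a product of independent $\chi_i^2$ variables, and $\mathbb E\chi_i^4/(\mathbb E\chi_i^2)^2=(i+2)/i$. Relative to the Gaussian law, the density of $Z$ thus has $L^2$ norm at most $p+2$. The density of $W$ given $Z$ has $L^2$ norm at most $h+2$.

By the Cauchy–Schwarz inequality, we may treat $Z$ and $W$ as independent Gaussian matrices, subject to two conditions. The events we exclude for $(Z,H)$ must have probability $e^{-\Omega(s)}$, and those for $W$ must have conditional probability $o(1)$.

*The face obtained by ignoring $K$.* Put
$$\Phi=\{y\in R^p:\ Zy\ge0,\ \gamma+Hy\ge0\},\qquad \rho=\frac{s}{10M},\qquad R_0=\frac{2000s}{M}.$$
With high probability $\gamma$ has the following two properties.

(i) At least $100p$ of its components are at most $180s/M$.

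(ii) $\sum_j\phi(\gamma_j/\rho)\le0.05s$.

Both follow from Chebyshev's inequality. The count in (i) is binomial with mean above $140s$ for large $n$. The terms in (ii) are independent, lie in $[0,\frac12]$, and have total mean at most $M\rho\int_0^\infty\phi<0.03s$. Fix such a $\gamma$.

We claim that, except with probability $e^{-\Omega(s)}$,
$$|y|\le R_0\ \text{ for all } y\in\Phi,\qquad\text{and}\qquad \|Z\|_{op}\le3\sqrt s. \tag{5}$$
The second bound is standard. For the first, take $100p$ rows from (i) and consider $\sum_j(-a_jy)_+$ for unit vectors $y$. Its mean exceeds $39p$. By symmetrization and contraction, its expected largest shortfall over all unit $y$ is at most $2\sqrt{100p\cdot p}=20p$. That shortfall is a $\sqrt{100p}$-Lipschitz function of the rows, so it is at most $30p$ except with probability $e^{-p/2}$. Every unit $y$ then has $a_jy\le-0.09$ for one of these rows. With (i), this gives (5).

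*The extreme points of $\Phi$ are well spread.* Let $g$ be a new Gaussian vector. Apply Lemma 3 to the rows of $Z$, the rows of $H$, and $g$, with constants $0$, $\gamma/\rho$ and $-0.3\sqrt s$ respectively. Here
$$\sum\phi(\beta_j)\le0.5s+0.05s+(0.09s+1),$$
so $\Delta\ge0.19\sqrt s$ for large $n$. Except with probability $e^{-s/60}$, therefore,
$$\max_{y\in\Phi}gy\ge0.3\rho\sqrt s. \tag{6}$$
By Markov's inequality, outside a set of $(Z,H)$ of probability $e^{-\Omega(s)}$, (5) holds and (6) has probability at least $1/2$ over $g$. Fix such $(Z,H)$.

Let $y(g)$ be the extreme point attaining the maximum. Let $\nu$ be the law of $\theta=y(g)/|y(g)|$ conditioned on (6). Define the absolute constant $\alpha$ by $4\alpha=0.3\rho/R_0$. Then $g\theta\ge4\alpha\sqrt s$.

Let $E$ be a fixed subspace of dimension at most $\sqrt s+1$, and let $g_E$ be the projection of $g$ on it. If $\operatorname{dist}(\theta,E)<\alpha$, then
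$$4\alpha\sqrt s\le|g_E|+\alpha|g| .$$
So $|g|\ge2\sqrt s$ or $|g_E|\ge2\alpha\sqrt s$. By concentration, for large $n$,
$$\nu\{\operatorname{dist}(\theta,E)<\alpha\}\le e^{-\alpha^2s/3}\le n^{-4h},$$
where we now fix $C_0=12/\alpha^2$.

*Meeting the side constraints.* The set $Y=\Sigma_{KK}^{1/2}(0,n^{-3})^h$ lies in the unit ball and has volume at least $n^{-3h}$. The measure $\nu$ does not depend on $W$. By Lemma 4, with high probability some extreme point $y$ of $\Phi$ has
$$0<t_i<n^{-3}R_0\qquad(i\in K).$$
This $y$ is an extreme point of $\Pi$. By (4) and (5),
$$\mu t\le\frac{3\lambda s^{3/2}}n\cdot3\sqrt s\,R_0+\lambda\sqrt{nh}\,n^{-3}R_0\le\tau .$$

A side constraint $j$ outside $B$ can be binding at $y$ only if $\gamma_j\le R_0|a_j|$, with $a_j$ restricted to $E_I$. This event does not involve $Z$ or $W$, and has probability at most $R_0\sqrt p=o(1)$. So only $r$ of the $n$ binding inequalities at $y$ are side constraints. ∎

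The second key observation is that few extreme points are this cheap. Their expected number is too crude an estimate, because rare near-degeneracies admit many expensive variables at once. We exclude those first.

**Lemma 6.** *With high probability $\Pi$ has at most $e^{Cs}$ extreme points with $\mu t\le2\tau$, and each has support of size at most $Cs$.*

**Proof.** Put
$$T=40000s^3,\qquad \ell_i=\frac{2M\tau}{\mu_i},\qquad K_I=\{t\ge0:\ \mu t\le2\tau,\ t_i=0\text{ for }i\notin I\}.$$
The simplex $MK_I$ has edges of lengths $\ell_i$ along the axes. By (4), $\ell_i\le T/i$ for $i\ge\sqrt s$. For smaller $i$ the same bound holds with an extra factor $s^{3/2}$, and for large $n$ these factors have product at most $e^s$.

For a nonnegative sequence $\ell'$, write
$$\Psi(\ell')=\sum_I\frac{\prod_{i\in I}\ell'_i}{(|I|!)^2}.$$
If $\ell'_i=\ell_i$ for $i\le s$ and $\sum_{i>s}\ell'_i\le x$, then
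$$\Psi(\ell')\le(2e)^s\exp\big(3T^{1/3}+3x^{1/3}\big). \tag{7}$$
To see this, split $I$ at $s$. There are $2^s$ choices of the first part, and a first part of size $j$ has product at most $e^sT^j/j!$. The products over second parts of size $j$ sum to at most $x^j/j!$. Now use $\sum_jx^j/(j!)^3\le\exp(3x^{1/3})$.

*Few expensive variables occur.* We show that there is an absolute constant $C_1$ such that, with high probability, the support $I$ of every extreme point with $\mu t\le2\tau$ satisfies
$$\#\{i\in I:\ i>s2^l\}<C_1s/\sqrt l\qquad(l=1,2,\dots). \tag{8}$$

Fix $l$ with $N=s2^l<n$. Divide the indices above $N$ into their $s$ residue classes $I^1,\dots,I^s$ modulo $s$. A class has at most $2^{l+j}$ members between $2^jN$ and $2^{j+1}N$. The usual bound on the maximum of normal variables gives
$$V_1(MK_{I^a})\le C\sum_{j\ge0}\frac{T\sqrt{l+j}}{2^jN}\le\frac{CTl}{N}.$$

Given $t\ge0$ with $\mu t\le2\tau$, round the cost of each class up to a multiple of $2\tau/s$. This places the part of $t$ above $N$ in a product $\prod_a(n_a/s)K_{I^a}$, where the $n_a$ are nonnegative integers with sum at most $2s$. There are at most $8^s$ such products.

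Append the factor $[0,2\tau]$ for the coordinate $\mu t$, and scale by $M$. The appended factor then has length $T\lambda/n$. This is at most $Tl/N$, because $l/2^l$ is nonincreasing and the largest admissible $l$ exceeds $\lambda$. Since $V_1$ is additive on products, each resulting set $L$ has
$$V_1(L)\le w:=CTl/N .$$

Now fix $I_1\subset\{1,\dots,N\}$. Write $e_i(I_1)$ for the $i$th elementary symmetric function of the $\ell_a$ with $a\in I_1$. Summing the volumes of faces gives
$$V_i(MK_{I_1})\le(n+1)\,e_i(I_1)/i! .$$
Here a face missing the origin has been bounded by the sum of its coordinate projections.

An extreme point whose support consists of $I_1$ and $b$ indices above $N$ has $j=|I_1|+b$ binding inequalities outside $B$. Apply Lemma 2 to each of the pieces just described. By the product formula, such a point with $\mu t\le2\tau$ exists with probability at most
$$\frac{8^s(n+1)}{j!}\sum_{i\le|I_1|}\frac{e_i(I_1)}{i!}\,\frac{w^{j-i}}{(j-i)!}.$$

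Sum over $I_1$ and over $b\ge C_1s/\sqrt l$. Write $|I_1|=i+a$, and note that an $i$-set has at most $N^a/a!$ supersets of this size. Using $j!\ge i!\,a!\,b!$ and $(a+b)!\ge a!\,b!$, the sum is at most
$$8^s(n+1)\;\Psi(\ell_1,\dots,\ell_N)\;\sum_{a\ge0}\frac{(Nw)^a}{(a!)^3}\;\sum_{b\ge C_1s/\sqrt l}\frac{w^b}{(b!)^2}.$$

By (7) with $x=Tl$, and since $s\ge\ln n$, everything before the last sum is at most $\exp(Csl^{1/3})$. In the last sum each term is at most $(e^2w/b^2)^b$, and
$$\frac{e^2w}{b^2}\le\frac{Cl^22^{-l}}{C_1^2}\le e^{-l/2}$$
when $C_1$ is large. That sum is then at most $3\exp(-C_1s\sqrt l/2)$. For a suitable absolute $C_1$, the whole expression is at most $e^{-s\sqrt l}$. Summing over $l$ proves (8). The case $l=1$ gives the bound on supports.

*Counting the remaining points.* Let $l(i)$ be the least $l\ge1$ with $i\le s2^l$. If $I$ satisfies (8), then
$$\sum_{i\in I}\ln l(i)=\sum_{l\ge1}\#\{i\in I:i>s2^l\}\,\ln(1+1/l)\le3C_1s .$$
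Put $\ell'_i=\ell_i/l(i)^2$. For such $I$ we have $\prod_I\ell_i\le e^{6C_1s}\prod_I\ell'_i$. Also $\sum_{i>s}\ell'_i\le2T$.

An extreme point is determined by its support and its binding inequalities outside $B$. By Lemma 2, the expected number with support $I$ and $\mu t\le2\tau$ is at most
$$(1+|\mu|^2)^{1/2}\,\frac{\prod_I\ell_i}{(|I|!)^2}.$$
Summed over the sets satisfying (8), this is at most $ne^{6C_1s}\Psi(\ell')\le e^{Cs}$, by (7). Markov's inequality, with a larger $C$, completes the proof. ∎

**Proof of Theorem 1.** We first return from the coordinates $y$ to the original problem. Let $\mu'=G^{-T}f'$. Changing the signs of rows of $G$ preserves the numbers $|\mu'_i|$, so conditioning on $\mu>0$ does not affect their joint law. It is the law in Lemma 1(b). Hence $\max_i|\mu'_i|/\sqrt{\ln n}$ is bounded in probability.

On the compact set $\Pi'=\{y\in\Pi:\mu t\le2\tau\}$, (2) and (4) give
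$$|a_0y|\le2\tau\Big(1+\frac{\max_i|\mu'_i|}{\mu_1}\Big)\le2\tau+\frac{Cs^4\max_i|\mu'_i|}{M}.$$
This tends to zero in probability because $M\ge(\ln n)^5$. With high probability, therefore, the denominator in (1) lies between $\frac34\gamma_0$ and $\frac54\gamma_0$ throughout $\Pi'$. The map (1) then carries $\Pi'$ into the relaxed feasible region and preserves binding sets.

The point of Lemma 5 becomes an extreme point $X^*$ that is feasible for the GLP problem. By (2),
$$g_*X^*-z_0\le\tfrac43\kappa\tau/\gamma_0 .$$
On the part of $\Pi'$ where $\mu t=2\tau$, the same difference is at least $\frac85\kappa\tau/\gamma_0$. A feasible segment starting at the relaxed optimum can leave the image of $\Pi'$ only through that part. So every feasible point at least as good as $X^*$ lies in the image of $\Pi'$. By Lemma 6 the ranking stops within $e^{Cs}\le n^{Ch}$ points, after enlarging $C$. This proves (a).

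For (b), the last point listed has at most $r$ binding side constraints. Its support therefore contains at least $h$ side constraints of $B$, and with high probability it has size at most $Cs$. The law of the relaxed problem is invariant under permutations of the rows of $B$, and the order of its extreme points does not depend on which rows are side constraints. So the probability that one of the first $N$ points has such a support is at most
$$N\binom kh(Cs/n)^h .$$
This tends to zero for $N=n^h/(\ln n)^{h+1}$. ∎

## 6. Special Structures That Survive Perturbation

One may ask whether a small amount of randomness suffices, as it does for linear programming. Following [18], scale the data so that $c$ and every row, including its right-hand side, have norm at most one. A *$\sigma$-perturbation* adds an independent normal variable of mean zero and standard deviation $\sigma$ to every entry of $A,b,c,D,d$.

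If $k\le r$, every extreme point of $P\cap Q$ lies in $Q^*$. An optimal extreme point of the relaxed problem then solves the GLP problem. In all other cases with $r$ and $k$ fixed, hard instances survive.

**Theorem 2.** *Fix $0\le r<k$. Consider GLP problems with $q=n-r$, with $k$ side constraints, and with $Q$ a simple polytope having $O(n)$ facets. Suppose a randomized algorithm, for every such instance, solves its $n^{-9}$-perturbation in polynomial time with at least inverse polynomial probability. Then NP = RP.*³

We need a polytope that encodes a hard problem and is far from degenerate at every extreme point. Take a graph with $n_0$ nodes and maximum degree three. Color its edges greedily with colors $1,\dots,5$, so that edges sharing a node have different colors. Give an edge of color $j$ the weight $3^j$. Put $U=244n_0$ and
$$Q_0=\{x:\ 0\le x_v\le U,\quad x_u+x_v\ge w_{uv}\text{ for each edge }uv\},$$
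where $w_{uv}$ is the weight of $uv$.

**Lemma 7.** *Every extreme point of $Q_0$ is integral and has exactly $n_0$ binding inequalities. The inverse of their matrix has entries $0,\pm1$. For an integer $K$, the extreme points with $\sum_vx_v=UK$ are exactly $U$ times the incidence vectors of the node covers of size $K$.*

**Proof.** Fix $x\in Q_0$ and a binding edge $uv$. Call an end of it *low* if that end has value zero or meets a binding edge of smaller color. A low end has value at most $w_{uv}/3$, so the two ends cannot both be low.

Apply this to an edge of largest color on a cycle of binding edges, or on a path of binding edges joining two zero nodes. It follows that neither exists. A node of value $U$ meets no binding edge. The binding edges therefore form a forest in which each component has at most one node at a bound.

At an extreme point each component must have exactly one such node. Solving outward from it expresses each coordinate as an alternating sum of right-hand sides. This proves the first two assertions.

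Every coordinate of an extreme point is either $U$ or at most $243$, and the latter kind sum to less than $U$. So the total is $UK$ exactly when $K$ coordinates equal $U$ and the rest vanish. Such a vector is feasible exactly when its support is a cover, and it is then extreme. ∎

**Proof of Theorem 2.** Deciding whether a graph of maximum degree three has a node cover of size $K\le n_0$ is NP-complete [8]. Put $n=n_0+r$ and $Q=Q_0\times[0,4]^r$, with variables $(x,z)$. Minimize $\sum x_v+\sum z_l$ under the side constraints
$$\sum_vx_v\ge UK-\tfrac12,\qquad z_l\ge2\quad(l=1,\dots,r).$$
Add $k-r-1$ copies of $0\le1$.

All rows have norm $O(n^2)$. On the present scale, an $n^{-9}$-perturbation therefore changes each entry by at most $n^{-6}$, except with exponentially small probability. Fix any such change, and let $Q'$ be the perturbed polyhedron. We take $n$ large.

By Lemma 7, the solution of each feasible basis of $Q$ moves by $O(n\cdot n^{-6}\cdot nU)=O(n^{-3})$ in each coordinate. Its positive slacks were at least one, so it becomes a nondegenerate extreme point of $Q'$. Adjacent bases remain adjacent, and they account for all $n$ edges at each of these points. The graph of $Q'$ is connected, so $Q'$ has no other extreme points and no unbounded edges.

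Thus $Q'$ is a polytope with the same face structure as $Q$. Taking the same convex combinations of extreme points, we can pass in either direction between corresponding faces. In doing so, the objective and each side slack change by $O(n^{-2})$.

If a cover of size $K$ exists, take the corresponding $x$ and $z_l=2+1/n$. This point lies on an $r$-face and has side slacks at least $1/n$. The perturbed GLP problem is then feasible, with optimum at most $UK+2r+o(1)$.

Conversely, take a feasible point of the perturbed problem, and let $(x,z)$ be a corresponding point on an $r$-face of $Q$. It satisfies the side constraints to within $O(n^{-2})$. There are two cases.

- Some $z_l$ is at a bound. Then $z_l=4$, and the objective is at least $UK+2r+\frac32-o(1)$.
- No $z_l$ is at a bound. Then $x$ is an extreme point of $Q_0$. By Lemma 7, either $x$ comes from a cover of size $K$, or the objective is at least $UK+2r+1-o(1)$.

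So whenever a cover of size $K$ exists, rounding $x/U$ in an optimal perturbed solution produces one. A cover can be checked, and the perturbation can be redrawn polynomially many times. This places node cover in RP. ∎

## 7. Examples

Consider first the random model with $q=n$, $m=2n$ and $k=2$. All bases are equally likely to be optimal, so $h$ takes the values $0,1,2$ with limiting probabilities $\frac14,\frac12,\frac14$. The relaxed optimum thus fails to be an extreme point of $Q$ about three times in four. With high probability the ranking lists at least $n/(\ln n)^2$ points when $h=1$, and at least $n^2/(\ln n)^3$ when $h=2$. In both cases it lists only polynomially many.

To illustrate Section 6, take a triangle with weights $3,9,27$, so that $U=732$, and let $r=0$. If an extreme point has exactly one coordinate equal to $U$, its other two coordinates sum to the weight of the uncovered edge. For $K=1$ the relaxed optimum is $731.5$ and the GLP optimum is $735$. The excess over $U$ shows that no single node is a cover. For $K=2$ the GLP optimum is $1464=2U$, attained at $(732,732,0)$. A sufficiently small perturbation moves these values slightly and preserves the distinction.

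## Footnotes

¹ No separate sign restrictions are imposed on $x$. Taking the slacks of $Dx\le d$ as variables puts $Q$ in the equality form with nonnegative variables used by Charnes.

² We have made no attempt to keep $C$ small. The theorem is a statement about high probability and gives no bound on the expected running time. It does not cover unbounded relaxations or a number of side constraints that grows with $n$.

³ The algorithm is a Turing machine that may request digits of the perturbed data. The proof uses only that the perturbation is small and can be sampled efficiently.

## Bibliography

[1] Angulo, G., Ahmed, S., Dey, S. S. and Kaibel, V. "Forbidden Vertices," *Mathematics of Operations Research* 40 (2015); arXiv:1309.2545.

[2] Bach, E. and Huiberts, S. "Optimal Smoothed Analysis of the Simplex Method," arXiv:2504.04197, 2025.

[3] Beier, R. and Vöcking, B. "Typical Properties of Winners and Losers in Discrete Optimization," *SIAM Journal on Computing* 35 (2006).

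[4] Borgwardt, K. H. *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

[5] Borst, S., Dadush, D., Huiberts, S. and Tiwari, S. "On the Integrality Gap of Binary Integer Programs with Gaussian Data," *Mathematical Programming* 197 (2023).

[6] Dey, S. S., Dubey, Y. and Molinaro, M. "Branch-and-Bound Solves Random Binary IPs in Poly(n)-Time," *Mathematical Programming* 200 (2023).

[7] Dyer, M. E. and Frieze, A. M. "Probabilistic Analysis of the Multidimensional Knapsack Problem," *Mathematics of Operations Research* 14 (1989).

[8] Garey, M. R., Johnson, D. S. and Stockmeyer, L. "Some Simplified NP-Complete Graph Problems," *Theoretical Computer Science* 1 (1976).

[9] Glover, F. and Klingman, D. "The Generalized Lattice Point Problem," Report CS 37, Center for Cybernetic Studies, The University of Texas, 1970; *Operations Research* 21 (1973).

[10] Goldberg, A. V. and Marchetti-Spaccamela, A. "On Finding the Exact Solution of a Zero-One Knapsack Problem," *Proceedings of the 16th ACM Symposium on Theory of Computing*, 1984.

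[11] Gordon, Y. "Some Inequalities for Gaussian Processes and Applications," *Israel Journal of Mathematics* 50 (1985).

[12] Kirby, M. J. L., Love, H. R. and Swarup, K. "Extreme Point Mathematical Programming," Research Report, Dalhousie University, 1970; *Management Science* 18 (1972).

[13] McMullen, P. "Inequalities Between Intrinsic Volumes," *Monatshefte für Mathematik* 111 (1991).

[14] Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[15] Murty, K. G. "Solving the Fixed Charge Problem by Ranking the Extreme Points," *Operations Research* 16 (1968).

[16] Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[17] Smale, S. "On the Average Number of Steps of the Simplex Method of Linear Programming," *Mathematical Programming* 27 (1983).

[18] Spielman, D. A. and Teng, S.-H. "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," *Journal of the ACM* 51 (2004).
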